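\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Multilevel Spectral Sparsification of Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral sparsification replaces a simplicial complex by a smaller one with nearly the same Laplacian. Existing guarantees concern one dimension at a time: they remove triangles but keep every edge, so a dense $2$-complex on $n$ vertices still has size of order $n^2$ afterwards. Osting, Palande and Wang asked whether edges and triangles can be sparsified together, with the result remaining a simplicial complex and the spectra in both dimensions being preserved.

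We give such a sparsifier for the top two dimensions of a weighted complex of any fixed dimension. It is a subcomplex with the same real cohomology below the top dimension. It reproduces every eigenvalue of both up Laplacians, and of the Hodge Laplacian between them, within a factor $1\pm\epsilon$, once each deleted simplex is accounted for by its diagonal entry. For unweighted complexes, its size is the sum of the inverse degrees, times $n^{o(1)}$ and a power of an irregularity parameter. In particular, $n^{1+o(1)}$ edges and triangles suffice for every $2$-complex whose edges have linear degree, and for the $2$-skeleton of every Vietoris--Rips complex in a doubling metric. We show that the sum of inverse degrees cannot be improved in general and that a third dimension cannot in general be sparsified.
\end{abstract}

\section{Introduction}

Spectral methods extract the structure of a dataset from the eigenvalues and eigenvectors of a Laplacian. When the data form a graph, these methods can be run on a \emph{spectral sparsifier}, a reweighted subgraph whose size is linear in the number of vertices~\cite{SS,BSS}. When the data form a simplicial complex, there is a Laplacian in each dimension. The dimensions constrain one another, because a triangle can be kept only together with its three edges. This paper studies how far a complex can be reduced under that constraint.

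\para{Sparsification at a fixed dimension.}
Osting, Palande and Wang~\cite{OPW} sample the $d$-simplices of a complex by a generalized effective resistance. They keep all $n_{d-1}$ simplices of dimension $d-1$, together with $O(n_{d-1}\log n_{d-1}/\epsilon^2)$ of dimension $d$. The logarithm can be removed by~\cite{BSS}. Later work extends the method to cellular sheaves~\cite{HG} and speeds up the computation of the sampling probabilities~\cite{SSGT}; see~\cite{survey} for a survey. All of these results keep the $(d-1)$-skeleton. In their discussion, the authors of~\cite{OPW} pose the problem of \emph{multilevel sparsification}: remove edges and triangles at once, keep a simplicial complex, and control the up Laplacians in dimensions $0$ and $1$. They also ask about the Hodge Laplacian and about connections with homological sparsification.

\para{Removing lower-dimensional simplices.}
Homological methods do remove edges. Examples are sparse Vietoris--Rips filtrations~\cite{Sheehy} and edge collapses~\cite{BP}, whose guarantees concern persistent homology. Keros and Subr~\cite{KS} contract simplices greedily to retain chosen spectral bands of several Laplacians, and evaluate the result experimentally. We know of no earlier sparsification theorem that removes simplices in two dimensions and controls the whole spectrum of a general complex.

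\para{High-dimensional expanders.}
Suppose that each edge lies in $D$ triangles and is kept independently with probability $p$. A surviving edge lies in about $p^2D$ surviving triangles, so this procedure stops working at $p\approx D^{-1/2}$. To reach $p\approx 1/D$ the choices must be correlated. The closest earlier result is due to Dikstein~\cite{Dik}. He uses a random homomorphism to a fixed high-dimensional expander to find a sparser expander inside a nearly regular one with dense links. We also color the vertices at random and keep the simplices whose colors fit a template. Our template builds on Golowich's idea of obtaining expanding links from low-rank matrices~\cite{Gol}; sparser abelian constructions appear in~\cite{DLW,Mao}. Our input, however, need not expand, and it may have large cohomology and arbitrarily small eigenvalues. We therefore need templates at many sampling rates that fit together, and a way to keep a simplex whose faces were not sampled.

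\para{Contributions.}
We address the multilevel problem in every fixed dimension $d\ge2$.
\begin{itemize}
\item We define multilevel sparsifiers and show that they control two up Laplacians, the Hodge Laplacian and the real cohomology; see Proposition~\ref{prop:conseq}.
\item We construct them for every weighted complex in randomized polynomial time; see Theorem~\ref{thm:main}. For unit weights and fixed $\epsilon$ the size is $\Phi\,\gamma^{O(1)}n^{o(1)}$. Here $\Phi$ is the sum of the inverse degrees of the $(d-1)$-simplices, and $\gamma$ measures irregularity.
\item We show that size $\Omega(\Phi)$ can be necessary, and that a constant fraction of the $(d-2)$-simplices may have to stay; see Section~\ref{sec:lower}.
\item For dense complexes, and for Vietoris--Rips complexes of arbitrary point sets in doubling metrics, we reduce the size from order $n_{d-1}$ to $n_{d-2}\,n^{o(1)}$; see Corollary~\ref{cor:geom}. The sparsifier can also be made to preserve label propagation; see Corollary~\ref{cor:label}.
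\end{itemize}
Section~\ref{sec:background} fixes notation and two probabilistic tools. Section~\ref{sec:main} contains the algorithm and its analysis. Lower bounds and applications follow in Sections~\ref{sec:lower} and~\ref{sec:apps}, and open questions in Section~\ref{sec:discussion}.

\section{Background}\label{sec:background}

Throughout, $d\ge 2$ is fixed, and the constants in $O(\cdot)$ and $\lesssim$ depend only on $d$. We write $a=(1\pm\epsilon)b$ for $|a-b|\le\epsilon b$. Euclidean norms are written $|\cdot|$, and the norm of a matrix is its operator norm.

\para{Simplicial complexes and their Laplacians.}
Let $K$ be an oriented $d$-dimensional complex on $n$ vertices, with $n_p$ simplices of dimension $p$ and a positive weight $w$ on each simplex. We call the simplices of dimensions $d$, $d-1$ and $d-2$ \emph{cells}, \emph{faces} and \emph{ridges}, and denote them by $t$, $e$ and $\sigma$. For $d=2$ they are the triangles, edges and vertices. The weights define inner products on the real cochain spaces $C^p(K)$. Following~\cite{HJ}, the \emph{up Laplacian} is $\Lcal_{K,p}=\delta_p^*\delta_p$ and the \emph{Hodge Laplacian} is $\delta_p^*\delta_p+\delta_{p-1}\delta_{p-1}^*$. Put $\Lcal_K=\Lcal_{K,d-1}$, so that
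\[
\langle f,\Lcal_Kf\rangle=\|\delta f\|_K^2=\sum_t w(t)\Big(\sum_{e\subset t}[t:e]f(e)\Big)^2,
\]
where $[t:e]=\pm1$ is the incidence sign. The \emph{degree} of a face is $\deg(e)=\sum_{t\supset e}w(t)$. The diagonal entry of $\Lcal_K$ at $e$ is $\deg(e)/w(e)$.

\para{Sampling sums of matrices.}
We use the following standard form of effective resistance sampling.

\begin{lemma}[\cite{SS,CHS}]\label{lem:sample}
Let $\Sigma=\sum_\pi c_\pi\Sigma_\pi$ be a finite sum, where $c_\pi\geq0$ and the $\Sigma_\pi$ are positive semidefinite $N\times N$ matrices. Draw $O(N\log(2N)/\eta^2)$ terms independently, with probabilities proportional to $c_\pi\operatorname{tr}(\Sigma^+\Sigma_\pi)$, and reweight them so that their sum $\Sigma'$ has mean $\Sigma$. Then $(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$ with probability at least $9/10$.
\end{lemma}

\para{Matrices that depend on random colors.}
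Let $\Omega$ be a finite set with the uniform measure, and partition the positions $\{1,\dots,k\}$ into sets $R$, $C$ and $D$. For $\psi\colon\Omega^k\to\R$, let $\|\psi\|_{R,C}$ be the supremum of
\[
\E_{a_R,a_C}\big[\psi(a)f(a_R)g(a_C)\big]
\]
over all fixed $a_D$ and all $f,g$ of unit $L^2$ norm. More generally, let $X=(X_{\mathbf v})$ be a family of matrix-valued functions on $\Omega^k$, indexed by $k$-tuples of distinct vertices. Let $\|X\|_{R,C}$ be the supremum of
\[
\sum_{\mathbf v_R,\mathbf v_C}\E_{a_R,a_C}\big[f_{\mathbf v_R}(a_R)^TX_{\mathbf v}(a)\,g_{\mathbf v_C}(a_C)\big]
\]
over all fixed $\mathbf v_D,a_D$ and all vector-valued families with $\sum\E|f_{\mathbf v_R}|^2=\sum\E|g_{\mathbf v_C}|^2=1$. The next lemma is a version of the iterated matrix inequalities of~\cite{HP,BLNH}.

\begin{lemma}\label{lem:chaos}
Give the vertices independent uniform colors $\phi_v\in\Omega$. Suppose that each $X_{\mathbf v}$ has mean zero in each argument separately, that $k\le d+1$, and that $|\Omega|$ and the matrix dimensions are $n^{O(1)}$. Then
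\[
\E\Big\|\sum_{\mathbf v}X_{\mathbf v}(\phi_{\mathbf v})\Big\|\lesssim(\log n)^k\max_{R,C,D}\|X\|_{R,C}.
\]
\end{lemma}

\begin{proof}
Split the vertices at random into $k$ classes. The sum is $k^k$ times the average of its subsums over tuples whose $i$-th entry is in class $i$ for all $i$. Passing to such a subsum does not increase $\|X\|_{R,C}$. We may therefore assume that different positions use disjoint sets of vertices.

Condition on the colors in all classes but the last. The sum becomes $\sum_vZ_v(\phi_v)$, with independent centered terms. By the matrix Bernstein inequality~\cite[Theorem~6.1.1]{Tropp}, its expected norm is at most $O(\log n)$ times the largest of three norms. These are the norms of the column and of the row with blocks $|\Omega|^{-1/2}Z_v(a)$, and of the block diagonal matrix with blocks $Z_v(a)$. Each of the three matrices is a sum of the same kind with $k-1$ positions. After $k$ steps we reach deterministic matrices whose norms are the $\|X\|_{R,C}$.
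\end{proof}

\section{Multilevel sparsification of simplicial complexes}\label{sec:main}

\para{Multilevel sparsifiers.}
Let $J$ be a reweighted subcomplex of $K$ with the same weighted $(d-2)$-skeleton, and let $E^-$ be the set of deleted faces. Since $\Lcal_J$ is a smaller matrix than $\Lcal_K$, we pad it. Put
\[
\widehat\Lcal_J=\Lcal_J\oplus\Theta\quad\text{on}\quad C^{d-1}(J)\oplus\R^{E^-},\qquad \Theta=\operatorname{diag}\big(\deg(e)/w(e)\big)_{e\in E^-},
\]
where the deleted faces keep their weights and degrees from $K$. We call $J$ an \emph{$\epsilon$-multilevel sparsifier} of $K$ if there is a linear bijection $U\colon C^{d-1}(K)\to C^{d-1}(J)\oplus\R^{E^-}$ such that
\begin{equation}\label{eq:def}
\|Uf\|^2=(1\pm\epsilon)\|f\|^2,\qquad \langle Uf,\widehat\Lcal_JUf\rangle=(1\pm\epsilon)\langle f,\Lcal_Kf\rangle\qquad\text{for all } f,
\end{equation}
and $Uf=(f|_J,0)$ for every cocycle $f$. We say that $J$ \emph{respects} a subspace $Z\subseteq C^{d-1}(K)$ if two further conditions hold. First, $Uf=(f|_J,0)$ for all $f\in Z$. Second, if $Z$ contains the indicator of a face $e$, then $e\in J$ and $(Uf)(e)=f(e)$ for all $f$.

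\begin{proposition}\label{prop:conseq}
Let $J$ be an $\epsilon$-multilevel sparsifier of $K$, with $\epsilon<1$.
\begin{enumerate}
\item $(1-\epsilon)\Lcal_{K,d-2}\preceq\Lcal_{J,d-2}\preceq(1+\epsilon)\Lcal_{K,d-2}$.
\item For every $k$, the $k$-th eigenvalues of $\Lcal_K$ and $\Lcal_J\oplus\Theta$ agree within a factor $\frac{1+\epsilon}{1-\epsilon}$. The same holds with the Hodge Laplacians in dimension $d-1$ in place of $\Lcal_K$ and $\Lcal_J$.
\item Restriction $H^p(K;\R)\to H^p(J;\R)$ is an isomorphism for every $p<d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 1 is the first relation in~\eqref{eq:def}, applied to coboundaries. It shows that $K$ and $J$ have the same $(d-2)$-cocycles. Deleted faces have positive degree, because restriction is injective on cocycles. Hence, by~\eqref{eq:def}, restriction is a bijection between the $(d-1)$-cocycles of $K$ and of $J$. It maps coboundaries onto coboundaries, which gives part 3. The first claim of part 2 follows from the Courant--Fischer theorem. The spectrum of the Hodge Laplacian consists of $\dim H^{d-1}$ zeros and the nonzero spectra of the two up Laplacians, which gives the second.
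\end{proof}

In particular, the eigenvalues of $K$ below $\frac{1-\epsilon}{1+\epsilon}$ times the least entry of $\Theta$ are matched, index by index, by those of $J$ alone. For the normalized Laplacian, where $w(e)=\deg(e)$, we have $\Theta=I$, so only eigenvalues close to $1$ are lost.

\para{Size parameters.}
Let $p(e)=\max_{t\supset e}w(t)/\deg(e)$, with $p(e)=1$ if $e$ lies in no cell. Define
\[
\Phi=\sum_ep(e),\qquad \gamma=\max_e\ \sum_{t\supset e}\ \sum_{e'\subset t}\frac{w(t)}{\deg(e')}.
\]
For unit weights, $p(e)=1/\max\{1,\deg(e)\}$. If all faces have the same degree, then $\gamma=d+1$. Finally, let $r$ be the ratio of the largest to the smallest nonzero diagonal entry of $\Lcal_K$. Then $r\le n$ for unit weights, and $r=1$ for the normalized Laplacian.

\para{Sparsification algorithm.}
Algorithm~\ref{alg} outlines the construction. Its steps are defined in the sections indicated.

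\begin{algorithm}[ht]
\caption{$J=\mathbf{MultilevelSparsify}(K,Z,\epsilon)$}\label{alg}
\KwData{A weighted $d$-complex $K$, a subspace $Z\subseteq C^{d-1}(K)$, and $\epsilon>0$.}
\KwResult{A reweighted subcomplex $J$ with the same $(d-2)$-skeleton.}
Compute a small subspace $V$ outside which $\Lcal_K$ is nearly diagonal, and use leverage scores to give each face a level (Section~\ref{sec:levels})\;
Color the vertices by independent random matrices over a finite field. Keep a face if its colors satisfy the low-rank relation of its level (Sections~\ref{sec:kernels} and~\ref{sec:coloring})\;
Extend each cell whose colors fit the template to a patch, a tree of cells that ends in kept faces (Section~\ref{sec:patches})\;
Sample the patches by Lemma~\ref{lem:sample}. Return their union with the kept faces and the $(d-2)$-skeleton (Section~\ref{sec:finish})\;
\end{algorithm}

\begin{theorem}\label{thm:main}
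Let $K$ be a weighted $d$-dimensional complex on $n$ vertices, let $Z\subseteq C^{d-1}(K)$ be a subspace, possibly zero, and let $1/n\le\epsilon\le1/2$. Then $K$ has an $\epsilon$-multilevel sparsifier that respects $Z$ and has at most
\[
(\Phi+\dim Z)\cdot\gamma^{O(1)}\log(2r)\cdot\exp\Big(O\Big(\sqrt{\log n\,\log(\epsilon^{-1}\log n)}\Big)\Big)
\]
simplices of dimensions $d-1$ and $d$. Algorithm~\ref{alg} finds one with probability at least $1/2$.
\end{theorem}

The proof occupies the rest of this section. We may assume that $n$ is large, since otherwise $J=K$ will do. Faces of degree zero are kept with their weights and $U$ is the identity on them. We work with the set $E$ of remaining faces, and replace $Z$ by its projection to these coordinates. Put
\[
\ell=\log n,\qquad\eta=\epsilon/\ell^{d+3},\qquad\alpha=\ell^2\eta=o(\epsilon).
\]
Let $q$ be the least power of two with $q\ge\eta^{-24}$. Let $m$ be the least positive integer with $q^{m^2}\ge n$ and $q^m\ge4\gamma^2$. Put
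\[
M=q^m,\qquad L=\lceil\log_Mn\rceil\le m,\qquad\beta=M^{-1/3},\qquad\lambda=2q^{-1/2}.
\]
Then $M^{-1/2}\le\lambda\le2\eta^{12}$, $\beta\le\eta^{8L}$ and $\gamma/\beta\le M/2$. The minimality of $m$ gives
\begin{equation}\label{eq:M}
M\le q\max\big\{4\gamma^2,\ \exp\sqrt{\log n\log q}\big\}.
\end{equation}
Since $\gamma\le(d+1)n$ and $q=n^{O(1)}$, both $M$ and $M^L$ are $n^{O(1)}$.

\subsection{A template with many levels}\label{sec:kernels}

The set of colors is $\Omega=\F^{m\times L}$. A \emph{kernel} is a probability density on a power of $\Omega$ with respect to the uniform measure. A \emph{level} is an integer in $\{-1,0,\dots,L\}$. A \emph{type} $\iota$ assigns levels to the $d+1$ faces of a $d$-simplex so that any two differ by at most one.

\begin{lemma}\label{lem:kernels}
There are symmetric kernels $\kappa^j$ on $\Omega^d$, one for each level, and kernels $\kappa^\iota$ on $\Omega^{d+1}$, one for each type, with the following properties.
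\begin{enumerate}
\item[(K1)] Under $\kappa^j$, any $d-1$ colors are independent and uniform. The marginal of $\kappa^\iota$ on a face $e$ is $\kappa^{\iota(e)}$. A kernel whose largest level is $j$ depends only on the first $j$ columns of the colors, and equals $1$ if $j\le0$.
\item[(K2)] The support of $\kappa^j$ has measure at most $M^{3d+4-j}$.
\item[(K3)] $\|\kappa^j-1\|_{R,C}\le\lambda$ if $|R|,|C|\ge1$, and $\|\kappa^\iota-1\|_{R,C}\le\lambda$ if $|R|,|C|\ge2$.
\item[(K4)] Under $\kappa^\iota$, conditionally on any $d-1$ colors, any function of one remaining color has correlation at most $\lambda$ with any function of the other.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j\ge1$ be the largest level involved. We describe the first $j$ columns of the colors; the other columns are independent and uniform.

\emph{Faces.} Choose $c\in(\F^*)^d$, $P\in\F^{m\times(d+2)}$ and $Q\in\F^{(d+2)\times j}$ uniformly. Then choose $a_1,\dots,a_d$ uniformly subject to $\sum c_ia_i=PQ$. This defines $\kappa^j$. Any $d-1$ of the $a_i$ are independent and uniform, and the support has measure at most $q^dq^{(d+2)(m+j)}M^{-j}$, which gives (K2). Let $\mathbf e$ be the last basis vector of $\F^j$. Replacing $PQ$ by $PQ+z\mathbf e^T$, with $z\in\F^m$ uniform, makes the last column uniform and so produces $\kappa^{j-1}$.

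\emph{Cells.} Number the vertices $0,\dots,d$, and call $k$ \emph{high} if the face omitting $k$ has level $j$. Choose $s_0,\dots,s_d\in\F^2$ uniformly subject to pairwise linear independence. Given these, make the following independent uniform choices:
\begin{itemize}
\item vectors $v_0,\dots,v_d\in\F^j$, subject to $\sum v_l=\mathbf e$;
\item linear maps $u_0,\dots,u_d\colon\F^2\to\F^m$, subject to $u_l(s_l)=0$ for every high $l$;
\item linear maps $u\colon\F^2\to\F^m$ and $v'\colon\F^2\to\F^j$, and vectors $v\in\F^j$ and $u'\in\F^m$.
\end{itemize}
Define the pencil of matrices
\[
X(s)=\sum_{l=0}^du_l(s)v_l^T+u(s)v^T+u'v'(s)^T .
\]
Finally, choose $a_0,\dots,a_d$ uniformly subject to
\begin{equation}\label{eq:pencil}
\sum_{i=0}^d\det(s,s_i)\,a_i=X(s)\qquad\text{for all }s\in\F^2.
\end{equation}
This defines $\kappa^\iota$. It suffices to impose~\eqref{eq:pencil} at two points $s_k$ and $s_{k'}$. The first equation omits $a_k$ and determines $a_{k'}$, and the second determines $a_k$. The other $d-1$ colors are therefore uniform and independent of all the choices above.

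\emph{Marginals.} The coefficients $\det(s_k,s_i)$, $i\ne k$, are uniform on $(\F^*)^d$, as one sees by rescaling the $s_i$. Condition on $s_0,\dots,s_d$. The vectors $u_l(s_k)$ and $v_l$ with $l\ne k$ are independent and uniform. Put $z=u_k(s_k)$. Eliminating $v_k$ gives
\begin{equation}\label{eq:Xk}
X(s_k)=\sum_{l\ne k}\big(u_l(s_k)-z\big)v_l^T+u(s_k)v^T+u'v'(s_k)^T+z\mathbf e^T=PQ+z\mathbf e^T,
\end{equation}
where $P$ and $Q$ are uniform and independent of each other and of $z$. The vector $z$ is zero if $k$ is high and uniform otherwise. This proves (K1).

\emph{Proof of (K3).} Fix $c$, respectively $s_0,\dots,s_d$. The kernel then has the form $\mu(T_Ra_R+T_Ca_C+T_Da_D)$, where $\mu$ is the density of $PQ$, respectively of the pencil $X$. Under the stated conditions the linear maps $T_R$ and $T_C$ are onto. The norm in question is therefore the largest modulus of a nontrivial Fourier coefficient of $\mu$. In both cases $\mu$ is a convolution with the law of a term $uv^T$, with $u$ and $v$ uniform. Averaging a nontrivial character over $u$ gives zero unless $v$ lies in a fixed proper subspace. So the coefficient has modulus at most $1/q$.

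\emph{Proof of (K4).} Fix all colors except $a_k$ and $a_{k'}$. First condition on $s_0,\dots,s_d$ as well. Then $a_{k'}$ is a function of $X(s_k)$, and $a_k$ is a function of $X(s_{k'})$. The vectors $u(s_k)$ and $v'(s_k)$ can be resampled without changing $X(s_{k'})$. In~\eqref{eq:Xk} they are one column of $P$ and one row of $Q$. We claim that averaging over them shrinks the $L^2$ norm of any centered function $F=f(PQ+z\mathbf e^T)$ by a factor $q^{-1/2}$.

Expand $F$ in characters of $(P,Q,z)$, with frequencies $(\hat P,\hat Q,\hat z)$; omit $z$ if $k$ is high. The averaging retains the frequencies for which the given column of $\hat P$ and the given row of $\hat Q$ vanish. The function $F$ is invariant under $(P,Q)\mapsto(PG,G^{-1}Q)$ for invertible $G$. When $z$ is present, it is also invariant under $(Q,z)\mapsto(Q+b\mathbf e^T,z-Pb)$ for $b\in\F^{d+2}$. Hence the moduli of its Fourier coefficients are invariant under
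\[
(\hat P,\hat Q)\mapsto(\hat PG^T,G^{-T}\hat Q)\qquad\text{and}\qquad\hat P\mapsto\hat P-\hat zb^T .
\]
If $\hat z\ne0$, a uniform $b$ makes the given column vanish with probability at most $1/q$. If $\hat z=0$ and $(\hat P,\hat Q)\ne0$, a uniform $G$ makes both the column and the row vanish with probability at most $1/q$. So at most a $1/q$ fraction of the squared Fourier mass is retained, which proves the claim. Thus the correlation given $s_0,\dots,s_d$ is at most $q^{-1/2}$.

It remains to remove this conditioning. For $i\ne k,k'$ write $s_i=\xi_is_k+\xi_i's_{k'}$. Then
\[
a_{k'}=X(s_k)/\det(s_k,s_{k'})-\sum_{i\neq k,k'}\xi_i'a_i .
\]
The law of $X(s_k)$ is fixed and invariant under nonzero scalars, so the conditional law of $a_{k'}$ depends only on $\xi'$. Likewise that of $a_k$ depends only on $\xi$. The pair $(\xi,\xi')$ is uniform among pairs of vectors in $(\F^*)^{d-1}$ with distinct ratios $\xi_i/\xi_i'$. These pairs form a regular bipartite graph of density $1-O(1/q)$, so functions of $\xi$ and of $\xi'$ have correlation $O(1/q)$. By the law of total covariance, the correlation in (K4) is at most $q^{-1/2}+O(1/q)\le\lambda$.
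\end{proof}

A nonnegative function on $N$ equally likely points is at most $N$ times its mean. So if a kernel depends on at most $j$ columns and $N=M^j$, then
\begin{equation}\label{eq:sup}
\kappa^\iota\le N\kappa^{\iota(e)},\qquad\text{and its marginal on $k$ colors is at most } N^{[k]}:=N^{\max\{k-d+1,\,0\}}.
\end{equation}

\subsection{The subspace $V$ and the levels}\label{sec:levels}

\para{Normalization.}
We represent a cochain $f$ by the vector $(\sqrt{\deg(e)}f(e))_{e\in E}$, so that $|f|^2=\sum\deg(e)f(e)^2$. Matrices act on these vectors. Let
\[
B_{te}=[t:e]\sqrt{w(t)/\deg(e)},\qquad A=B^TB-I,
\]
with $B_{te}=0$ if $e\not\subset t$. Then $|Bf|=\|\delta f\|_K$, the columns of $B$ are unit vectors, and $A$ has zero diagonal. As in Garland's method~\cite{Gar}, write $A=\sum_\sigma A^\sigma$, where $A^\sigma$ holds the entries $A_{ee'}$ with $e\cap e'=\sigma$. The matrix of absolute values of the entries of $A^\sigma$ is the normalized adjacency matrix of the link of $\sigma$, so it has norm at most $1$. Each face contains $d$ ridges. Hence a sum of matrices supported on the links has norm at most $d$ times the largest of their norms. Finally,
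\begin{equation}\label{eq:frob}
\sum_\sigma\|A^\sigma\|_F^2=\|A\|_F^2=\sum_t\sum_{e\ne e'}B_{te}^2B_{te'}^2\le d\sum_{t,e}B_{te}^4\le d\,\Phi .
\end{equation}

\para{The subspace.}
Let $V_0$ be spanned by the eigenvectors of $A$ whose eigenvalues have modulus greater than $\eta$. It contains all cocycles. Let $\bar A^\sigma$ be the part of $A^\sigma$ with eigenvalues of modulus greater than $\eta$, and put $\bar A=\sum_\sigma\bar A^\sigma$. Partition $E$ into $O(\log(2r)/\eta)$ \emph{buckets}, on each of which $\deg(e)/w(e)$ varies by a factor at most $1+\eta$. Let $V$ be the sum of the coordinate projections of $V_0+\operatorname{im}\bar A+Z$ to the buckets, and let $\Pi$ be the orthogonal projection onto $V$. By~\eqref{eq:frob},
\[
\dim V\lesssim(\Phi+\dim Z)\,\eta^{-3}\log(2r).
\]
Write $g\in V$ as $g_0+g_1$, with $g_0\in V_0$ and $g_1\perp V_0$. Then $(I-\Pi)B^TBg=(I-\Pi)Ag_1$ and $|Bg|^2\ge(1-\eta)|g_1|^2$. Therefore
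\begin{equation}\label{eq:almostinv}
|(I-\Pi)B^TBg|\le2\eta|Bg|\qquad(g\in V).
\end{equation}

Let $J$ be a subcomplex that contains the $(d-2)$-skeleton, with weights on its cells and auxiliary weights $\nu>0$ on its faces. Call $(J,\nu)$ a \emph{model} if
\begin{equation}\label{eq:model}
\big\|g|_J\big\|_\nu^2=(1\pm O(\alpha))|g|^2,\qquad\big\|\delta(g|_J+h)\big\|_J^2=(1\pm O(\alpha))\big(|Bg|^2+\|h\|_\nu^2\big)
\end{equation}
for all $g\in V$ and all $h\in C^{d-1}(J)$ that are $\nu$-orthogonal to $V|_J$.

\begin{lemma}\label{lem:model}
If $(J,\nu)$ is a model, then $J$ with face weights $\nu(e)w(e)/\deg(e)$ is an $O(\alpha)$-multilevel sparsifier that respects $Z$.
\end{lemma}

\begin{proof}
The pair $(K,\deg)$ is itself a model. This follows from~\eqref{eq:almostinv} and from $|Bh|^2=(1\pm\eta)|h|^2$ for $h\perp V$.

Restriction to $J$ is injective on $V$, and $V$ is the direct sum of its parts in the buckets. Counting dimensions in each bucket gives a bucket-preserving isometry $h\mapsto(h',h'')$ from $V^\perp$ onto $(V|_J)^\perp\oplus\R^{E^-}$. Here we use the weights $\nu$ on $J$ and $\deg$ elsewhere. Define $U(g+h)=(g|_J+h',h'')$. The quadratic form of $\widehat\Lcal_J$ at this vector is
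\[
\|\delta(g|_J+h')\|_J^2+|h''|^2=(1\pm O(\alpha))(|Bg|^2+|h|^2)=(1\pm O(\alpha))\|\delta(g+h)\|_K^2 .
\]
On each bucket, $U$ preserves the auxiliary norms up to $1\pm O(\alpha)$. There the true weights are a common multiple of the auxiliary ones, up to a factor $1+\eta$. This proves~\eqref{eq:def}. The map $U$ is restriction on $V$, which contains $Z$ and the cocycles. If $V$ contains the indicator of $e$, then $e\in J$ and $h(e)=h'(e)=0$.
\end{proof}

\para{Levels.}
Put $V'=V+B^TBV$. Let $x_e$ be the projection of the basis vector of $e$ onto $V'$, and $y_t$ that of the basis vector of $t$ onto $BV$. The number $|y_t|^2$ is the analogue, for the subspace $V$, of the weight of $t$ times its generalized effective resistance~\cite{OPW}. Define
\[
\tau(e)=p(e)+|A_e|^2+|x_e|^2+\sum_{t\supset e}|y_t|^2,\qquad T=\sum_e\tau(e),
\]
where $A_e$ is row $e$ of $A$. Then $\dim V\le T\lesssim\Phi+\dim V$.

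Put $E_{-2}=\varnothing$. For $j\ge-1$, let $E_j$ consist of the faces $e$ for which
\[
M^{j+3}\tau(e)>1\qquad\text{or}\qquad\sum_{t\supset e:\ t\text{ has a face in }E_{j-1}}B_{te}^2>\beta .
\]
These sets increase with $j$, and $E_L=E$ because $\tau\ge1/n$. The level $j(e)$ is the least $j$ with $e\in E_j$. By the definition of $\gamma$, we have $|E_j|\le M^{j+3}T+(\gamma/\beta)|E_{j-1}|$. Hence
\begin{equation}\label{eq:count}
|E_j|\le2M^{j+3}T,\qquad\text{and}\qquad M^{j(e)+2}\tau(e)\le1\ \text{ if } j(e)\ge0 .
\end{equation}
The level $j(t)$ of a cell is the largest level $j\le\min_{e\subset t}j(e)$ for which $j=-1$ or $M^{2j+3}|y_t|^2\le1$. Put $N_t=M^{j(t)+1}$. If $j(t)\ge0$, then
\begin{equation}\label{eq:slack}
N_t\,\tau(e)\le1/M\ \text{ for all }e\subset t,\qquad N_t^2|y_t|^2\le1/M .
\end{equation}

We use two kinds of type on a cell $t$. The \emph{main type} gives each face $e'$ the level $\min\{j(e'),j(t)+1\}$. For $e\subset t$ and $0\le i\le j(t)$, the \emph{cap type} $(e,i)$ gives $e$ the level $i$, and gives each other face $e'$ the level $\min\{j(e'),i+1\}$. Their kernels satisfy~\eqref{eq:sup} with $N=N_t$. If $j(t)=-1$, only the main type occurs and its kernel is $1$.

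Call a pair $e\subset t$ \emph{tight} if the main type gives $e$ its own level $j(e)$, and \emph{loose} otherwise. For every face $e$,
\begin{equation}\label{eq:loose}
\sum_{t:\ (t,e)\text{ loose}}B_{te}^2\le2\beta .
\end{equation}
To see this, let $j=j(e)$. A loose pair has $j(t)\le j-2$, so either $t$ has a face in $E_{j-2}$ or $M^{2j+1}|y_t|^2>1$. Cells of the first kind contribute at most $\beta$, because $e\notin E_{j-1}$. Cells of the second kind number at most $M^{2j+1}\tau(e)$, and each contributes at most $\tau(e)$. By~\eqref{eq:count}, their total is at most $M^{-3}$.

\subsection{The random coloring}\label{sec:coloring}

Color the vertices independently and uniformly from $\Omega$. Write $\kappa_e^i$ for $\kappa^i$ evaluated at the colors of $e$, and put $\kappa_e=\kappa_e^{j(e)}$. Write $\kappa_t$ and $\kappa_t^{e,i}$ for the kernels of the main and cap types evaluated at the colors of $t$. The \emph{kept} faces are $E'=\{e:\kappa_e>0\}$. By (K2) and~\eqref{eq:count},
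\begin{equation}\label{eq:kept}
\E|E'|\le2(L+2)M^{3d+7}T .
\end{equation}
Let $S_1\colon\R^E\to\R^{E'}$ multiply coordinate $e$ by $\sqrt{\kappa_e}$, and let $S_2=\operatorname{diag}(\sqrt{\kappa_t})$. Let $B^\circ$ be $B$ with its loose entries set to zero. For $e\in E'$ put
\[
\tilde B_{te}=B^\circ_{te}\sqrt{\kappa_t/\kappa_e}.
\]
Ratios of kernels with zero denominator are read as zero. We prove four estimates, concerning degrees, the subspaces $V'$ and $BV$, cross terms, and links.

\begin{lemma}\label{lem:degree}
Fix a face $e$, a level $i$, and a set of cells $t\supset e$. Give each of them a main or cap type that assigns level $i$ to $e$, with kernel $\kappa'_t$. Except with probability $2\exp(-M^{1/3}/3)$,
\[
\Big|\sum_tB_{te}^2(\kappa'_t-\kappa_e^i)\Big|\le\beta\kappa_e^i .
\]
\end{lemma}

\begin{proof}
Condition on the colors of $e$. If $\kappa_e^i=0$, all terms vanish. Otherwise the variables $B_{te}^2\kappa'_t/\kappa_e^i$ are independent, with means $B_{te}^2$. Each is constant or lies in $[0,1/M]$, by~\eqref{eq:sup} and~\eqref{eq:slack}. Apply Bernstein's inequality.
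\end{proof}

\begin{lemma}\label{lem:psd}
Consider a set of cells, or a list of faces with repetitions allowed. Give each member $s$ a kernel $\kappa'_s$ from Lemma~\ref{lem:kernels} that depends on at most $\log_MN_s$ columns, and a positive semidefinite matrix $Y_s$ of dimension $n^{O(1)}$. Suppose that $\sum Y_s\preceq I$, that $\sum_{s\supseteq e}N_s\|Y_s\|\le1/M$ for every face $e$, and that $N_s^2\|Y_s\|\le1/M$ if $s$ is a cell. Then
\[
\E\Big\|\sum_s(\kappa'_s-1)Y_s\Big\|\lesssim\ell^{d+1}\lambda .
\]
\end{lemma}

\begin{proof}
The hypotheses imply that for every set $S$ of $k$ vertices,
\begin{equation}\label{eq:star}
\Big\|\sum_{s\supseteq S}N_s^{[k]}Y_s\Big\|\le\begin{cases}1&\text{if }k<d,\\1/M&\text{if }k\ge d.\end{cases}
\end{equation}
For a face, $\psi_s=\kappa'_s-1$ has mean zero in each argument. For a cell whose face marginals are $\kappa'_{s,e}$, the same holds for $\psi_s=\kappa'_s-1-\sum_{e\subset s}(\kappa'_{s,e}-1)$. The subtracted terms form $d+1$ lists of faces that satisfy the hypotheses. So in both cases it is enough to bound $\sum_s\psi_sY_s$. We apply Lemma~\ref{lem:chaos}, listing the vertices of $s$ in increasing order. The bilinear form for a partition $R,C,D$ is at most
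\begin{equation}\label{eq:form}
\sum_s\|\psi_s\|_{R,C}\,\big(\E f_{\mathbf v_R}^TY_sf_{\mathbf v_R}\big)^{1/2}\big(\E g_{\mathbf v_C}^TY_sg_{\mathbf v_C}\big)^{1/2},
\end{equation}
where $s$ ranges over the members that agree with $\mathbf v_D$.

For any kernel $\kappa$, we have $\E[\kappa fg]\le(\E\kappa f^2)^{1/2}(\E\kappa g^2)^{1/2}$. With~\eqref{eq:sup}, this gives
\[
\|\psi_s\|_{R,C}^2\lesssim N_s^{[|R\cup D|]}N_s^{[|C\cup D|]}.
\]
If $|R\cup D|\ge d$ or $|C\cup D|\ge d$, then Cauchy--Schwarz and~\eqref{eq:star} bound~\eqref{eq:form} by $O(M^{-1/2})$. Otherwise $|R|,|C|\ge1$ for faces and $|R|,|C|\ge2$ for cells. Then (K3) gives $\|\psi_s\|_{R,C}\lesssim\lambda$, and~\eqref{eq:form} is $O(\lambda)$.
\end{proof}

We apply Lemma~\ref{lem:psd} to $O(L)$ families, omitting members whose levels are all at most $0$, since their kernels equal $1$. We take $Y_t=y_ty_t^T$ with the main type, and with the cap type for each level $i$ and each position of $e$ in $t$. We take $Y_e=x_ex_e^T$ at level $j(e)$, and at each fixed level $i\le j(e)$. We also take $Y_e=\frac1{d+1}\sum_{t\supset e}y_ty_t^T$ at level $j(e)$. The hypotheses hold by~\eqref{eq:count} and~\eqref{eq:slack}. Since $L\ell^{d+1}\lambda=o(\eta)$, Markov's inequality shows that with probability $1-o(1)$, for all $z\in V'$ and $\omega\in BV$,
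\begin{gather}
|S_1z|^2=(1\pm\eta)|z|^2,\qquad|S_2\omega|^2=(1\pm\eta)|\omega|^2,\qquad\sum_e\kappa_e\sum_{t\supset e}\omega_t^2\lesssim|\omega|^2,\label{eq:iso}\\
\sum_e\sum_{i\le j(e)}\kappa_e^iz_e^2\lesssim L|z|^2,\qquad\sum_t\sum_{e\subset t}\ \sum_{0\le i\le j(t)}\kappa_t^{e,i}\omega_t^2\lesssim L|\omega|^2.\label{eq:alllevels}
\end{gather}

\begin{lemma}\label{lem:cross}
With probability $1-o(1)$, we have $|\tilde B^TS_2\omega-S_1B^T\omega|\le\eta|\omega|$ for all $\omega\in BV$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, \eqref{eq:loose} and~\eqref{eq:iso}, we have $|S_1(B-B^\circ)^T\omega|^2\lesssim\beta|\omega|^2$. The rest of the difference is $G\omega$, where row $e$ of $G$ is
\[
\sum_{t:\ (t,e)\text{ tight}}B_{te}\,\psi_{te}\,y_t^T,\qquad\psi_{te}=\frac{\kappa_t-\kappa_e}{\sqrt{\kappa_e}} .
\]
Only cells with $j(t)\ge0$ contribute, and~\eqref{eq:star} holds for them with $Y_t=y_ty_t^T$. Index a term by the vertices of $e$ in increasing order, followed by the remaining vertex $v$ of $t$. The term has mean zero in the color of $v$. Add an independent random sign to every color, and multiply row $e$ by the signs of its vertices. This changes neither $\|G\|$ nor $\|\psi_{te}\|_{R,C}$, and it centers the other arguments. By Lemma~\ref{lem:chaos} and Markov's inequality, it suffices to show that
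\begin{equation}\label{eq:crossform}
\sum_{t,e}|B_{te}|\ \|\psi_{te}\|_{R,C}\ \|f_{\mathbf v_R}(e)\|_{L^2}\ \|y_t^Tg_{\mathbf v_C}\|_{L^2}\lesssim\lambda,
\end{equation}
where the sum is over terms that agree with $\mathbf v_D$.

Suppose first that the position of $v$ is in $R\cup D$. Distinct terms then have distinct pairs $(\mathbf v_R,e)$, so $\sum\|f_{\mathbf v_R}(e)\|_{L^2}^2\le1$. Since $\psi_{te}^2\le N_t\kappa_t+\kappa_e$, the Hilbert--Schmidt norm gives $\|\psi_{te}\|_{R,C}^2\le2N_tN_t^{[|C\cup D|]}$. Also $B_{te}^2N_t\le1/M$. Cauchy--Schwarz and~\eqref{eq:star} bound the sum by $O(M^{-1/2})$.

Now suppose that the position of $v$ is in $C$. Then $e$ determines $\mathbf v_R$, so $\sum B_{te}^2\|f_{\mathbf v_R}(e)\|_{L^2}^2\le1$. For scalar test functions $f(a_R)$ and $g(a_C)$,
\[
\E\Big[\frac{\kappa_t}{\sqrt{\kappa_e}}fg\Big]\le\Big(\E\frac{\kappa_t}{\kappa_e}f^2\Big)^{1/2}\big(\E\kappa_tg^2\big)^{1/2}\le\|f\|_{L^2}\big(\E\kappa_tg^2\big)^{1/2},
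\]
and the same holds with $\kappa_e$ in place of $\kappa_t$. Thus $\|\psi_{te}\|_{R,C}^2\le4N_t^{[|C\cup D|]}$. If $|C\cup D|\ge d$, then~\eqref{eq:star} again gives $O(M^{-1/2})$.

In the remaining case $R$ contains the positions of two vertices $v',v''$ of $e$. Let $g_0$ be $g$ minus its uniform average over $\phi_v$, and let $\E_t$ denote expectation under the kernel of $t$. Then
\[
\E[\psi_{te}fg]=\E\big[f\sqrt{\kappa_e}\ \E_t[g_0\mid\phi_e]\big]\le\|f\|_{L^2}\Big(\E_t\,\E_t[g_0\mid\phi_e]^2\Big)^{1/2},
\]
with the colors in $D$ held fixed. Fix all colors except those of $v,v',v''$. Now $g_0$ is a centered function of $\phi_v$, which is still uniform by (K1). By (K3) for the face omitting $v''$, the function $\E_t[g_0\mid\phi_{v'}]$ has norm at most $\lambda\|g_0\|$. By (K4), it differs from $\E_t[g_0\mid\phi_{v'},\phi_{v''}]$ by at most $\lambda\|g_0\|$. Hence $\|\psi_{te}\|_{R,C}\le2\lambda$, and~\eqref{eq:crossform} follows.
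\end{proof}

\begin{lemma}\label{lem:link}
With probability at least $0.9$, we have $\|\tilde B^T\tilde B-I-S_1\bar AS_1^T\|\lesssim\alpha$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, the diagonal entries of $\tilde B^T\tilde B$ are $1\pm3\beta$, by~\eqref{eq:loose} and Lemma~\ref{lem:degree}. The rest of the matrix in the statement is a sum of matrices $H^\sigma$ supported on the links. To describe $H^\sigma$, let $A^\circ$ be $A^\sigma$ with the entries that involve a loose pair set to zero, and put $G=A^\circ-\bar A^\sigma$. For faces $e,e'\supset\sigma$ and $t=e\cup e'$,
\[
H^\sigma_{ee'}=A^\circ_{ee'}\chi_{ee'}+G_{ee'}\sqrt{\kappa_e\kappa_{e'}},\qquad\chi_{ee'}=\frac{\kappa_t-\kappa_e\kappa_{e'}}{\sqrt{\kappa_e\kappa_{e'}}} .
\]
The first term is present only if $t$ is a cell with $j(t)\ge0$ and both pairs are tight. Cauchy--Schwarz and~\eqref{eq:loose} give $\|A^\sigma-A^\circ\|\le2\sqrt{2\beta}$, so $\|G\|\le2\eta$.

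Fix the colors of $\sigma$. Then $H^\sigma_{ee'}$ is a function of the colors $a,b$ of the vertices $e\setminus\sigma$ and $e'\setminus\sigma$. We check three bounds.

\emph{(i) The operator on $\bigoplus_eL^2(\Omega)$ with blocks $H^\sigma_{ee'}$, $e\ne e'$, has norm $O(\eta)$.} By (K4), each $\chi_{ee'}$ has operator norm at most $\lambda$. The absolute values of the entries of $A^\circ$ form a matrix of norm at most $1$, so the first term contributes at most $\lambda$. The functions $\sqrt{\kappa_e}$ are unit vectors, so the second contributes at most $2\|G\|$.

\emph{(ii) For all $e$ and $a$, we have $\sum_{e'\neq e}\E_bH^\sigma_{ee'}(a,b)^2\lesssim\eta^2$.} By~\eqref{eq:sup} we have $\E_b\chi_{ee'}^2\le N_t$, and by~\eqref{eq:slack} we have $N_tA_{ee'}^2\le B_{te}^2/M$. So the first term contributes $O(1/M)$. The second contributes $O(\kappa_e|G_e|^2)$. If $j(e)\le0$, this is $O(\eta^2)$. If $j(e)\ge1$, it is $O(M^{-2})$, because $|G_e|\le2|A_e|$ and $\kappa_e\tau(e)\le M^{-2}$.

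\emph{(iii) Every entry, including the diagonal ones, is $O(\eta)$.} The first term is at most $N_t|A_{ee'}|\le1/M$. If one of the two faces has level at most $0$, the second term is covered by the bound on $\kappa_e|G_e|^2$ for the other face. Otherwise use $\bar A^\sigma=A^\sigma(\bar A^\sigma)^+A^\sigma$ to get
\[
|G_{ee'}|\le\sqrt{p(e)p(e')}+|A_e||A_{e'}|/\eta .
\]
The second term is then at most $2/(\eta M^2)$.

Form one block diagonal matrix from the off-diagonal parts of the $H^\sigma$, with a block for every ridge $\sigma$ and every possible coloring of $\sigma$. Conjugate each block by random vertex signs, and apply Lemma~\ref{lem:chaos} with $k=2$. For $R=\{1\}$ and $C=\{2\}$, the required norm is bounded by (i). For any other partition, $1\notin R$ or $2\notin C$. The bilinear form then splits as a direct sum over $e$, or over $e'$, and (ii) or (iii) bounds the Hilbert--Schmidt norm of each summand. Hence $\E\max_\sigma\|H^\sigma\|\lesssim\ell^2\eta$, and Markov's inequality finishes the proof.
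\end{proof}

From now on we fix a coloring for which $|E'|$ is at most ten times the bound~\eqref{eq:kept}, and for which~\eqref{eq:iso}, \eqref{eq:alllevels} and Lemmas~\ref{lem:cross} and~\ref{lem:link} hold. We also require Lemma~\ref{lem:degree} for the $n^{O(1)}$ sets of cells used below, none of which depends on the colors. All of this holds with probability at least $3/4$.

\subsection{Patches}\label{sec:patches}

The cells with $\kappa_t>0$ and the kept faces need not form a complex, since the face in a loose pair may not have been kept. We cannot discard such cells, because they may carry the energy of a small eigenvalue. Nor can we simply add the missing face, because a free value on it would cancel the energy of the cell. Instead we add the face together with a much heavier cell that ties its value to other faces, and repeat.

A \emph{patch} is a rooted tree of copies of cells, each with a type, grown as follows. The root, at depth $0$, is a cell $t$ with $\kappa_t>0$ and has the main type. Consider a face $e$ of a copy at depth $k$, other than the face that attaches the copy to its parent. Let $i$ be the level that the type gives to $e$.
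\begin{itemize}
\item If $i=j(e)$, this occurrence of $e$ is \emph{anchored}.
\item If $i<j(e)$, it is \emph{private}, and we attach a \emph{cap} along it at depth $k+1$. The cap is a copy of a cell $t'\supset e$ with $j(t')\ge i$, and has the cap type $(e,i)$. We choose $t'$ with probability proportional to $w(t')\kappa_{t'}^{e,i}$, independently of all other choices.
\end{itemize}
Every face that occurs has $\kappa_e^i>0$, by~\eqref{eq:sup}. In particular, anchored faces are kept. For a private face $e$, every cell $t'$ with $(t',e)$ tight is eligible as a cap. So~\eqref{eq:loose} and Lemma~\ref{lem:degree} give
\begin{equation}\label{eq:norm}
\sum_{t'}w(t')\kappa_{t'}^{e,i}\ge\tfrac12\deg(e)\kappa_e^i>0,
\end{equation}
and the choice is well defined. The levels of private faces are nonnegative and increase by one with each generation. A patch therefore has depth at most $L$ and at most $(d+1)^{L+1}$ copies.

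Give each possible patch $\pi$ with root $t$ the \emph{mass} $c_\pi=w(t)\kappa_t\Pr[\pi]$. For a cap $u$, let $t_u$ be its cell, $e_u$ its attaching face and $k_u$ its depth. Within its patch the cap will have relative weight $\eta^{-2k_u}$. For $g\in V$ and a function $h$ on $E'$, define
\begin{align*}
\mathcal Q_\pi(g,h)&=\Big(\delta g(t)+\sum_{e\text{ anchored in the root}}[t:e]h(e)\Big)^2,\\
\mathcal R_\pi(g,h)&=\sum_u\eta^{-2k_u}\Big(\delta g(t_u)^2+\sum_{e\text{ anchored in }u}h(e)^2\Big),\\
\mathcal R'_\pi(g)&=\sum_u\eta^{-2k_u}g(e_u)^2 .
\end{align*}
Put $\|h\|_0^2=\sum_{e\in E'}\deg(e)\kappa_eh(e)^2$. Although the caps are heavy, their total effect is small.

\begin{lemma}\label{lem:load}
We have $\sum_\pi c_\pi\mathcal R_\pi(g,h)\le\eta^2(|Bg|^2+\|h\|_0^2)$ and $\sum_\pi c_\pi\mathcal R'_\pi(g)\le\eta^2|g|^2$.
\end{lemma}

\begin{proof}
Let $b_k(e,i)$ be the total mass of the occurrences of $e$, with level $i$, as a non-attaching face of a copy at depth $k$. For $k=0$ count only private occurrences. We show by induction that
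\[
b_k(e,i)\le3\beta(8d)^k\deg(e)\kappa_e^i .
\]
For $k=0$ this follows from~\eqref{eq:loose} and Lemma~\ref{lem:degree}. Given the bound for $k$, inequality~\eqref{eq:norm} shows that the caps at depth $k+1$ with cell $t'$ and type $(e,i)$ have total mass at most
\begin{equation}\label{eq:capmass}
6\beta(8d)^kw(t')\kappa_{t'}^{e,i}.
\end{equation}
Fix $e'$ and $i'$. On each cell $t'\supset e'$, at most $2d$ cap types $(e,i)$ with $e\ne e'$ give $e'$ the level $i'$. Split these cap types into $2d$ sets, each using any cell at most once. By Lemma~\ref{lem:degree}, the sum of $w(t')\kappa_{t'}^{e,i}$ over each set is at most $2\deg(e')\kappa_{e'}^{i'}$. This gives the bound for $k+1$.

Now sum over the depths. The terms $h(e)^2$ are controlled by $b_k(e,j(e))$. The terms $g(e_u)^2$ are controlled by $b_k$ and~\eqref{eq:alllevels}, and the terms $\delta g(t_u)^2$ by~\eqref{eq:capmass} and~\eqref{eq:alllevels}. This proves both inequalities with the factor $O(L^2(8d)^L\eta^{-2L}\beta)$. That factor is at most $\eta^2$, since $\beta\le\eta^{8L}$.
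\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

Apply Lemma~\ref{lem:sample} to the direct sums $\mathcal Q_\pi\oplus\mathcal R_\pi\oplus\mathcal R'_\pi$, which have dimension $3\dim V+2|E'|$. With probability at least $9/10$, we obtain new masses $c'_\pi$ that preserve each of the three summed forms within $1\pm\eta$. Only $O((\dim V+|E'|)\ell/\eta^2)$ of them are nonzero.

Let $J$ consist of the $(d-2)$-skeleton, the kept faces, and all cells and faces of the selected patches. It is a subcomplex of $K$. The weight of a cell in $J$ is the sum of $c'_\pi\eta^{-2k}$ over its copies, where $k$ is the depth of the copy. Define the auxiliary weights $\nu$ by
\[
\|h\|_\nu^2=\|h\|_0^2+\|h\|_1^2,\qquad\|h\|_1^2=\sum_\pi c'_\pi\sum_u\eta^{-2k_u}h(e_u)^2 .
\]
They are positive, since every face of $J$ is kept or attaches a cap.

\para{Size.}
The quantities $\ell$, $L$, $1/\eta$ and $(d+1)^L$ are at most $M$. So $J$ has at most $M^{O(1)}(\Phi+\dim Z)\log(2r)$ faces and cells. Since $\log q\lesssim\log(\epsilon^{-1}\log n)\lesssim\log n$, inequality~\eqref{eq:M} gives the stated bound. By Lemma~\ref{lem:model}, it remains to verify~\eqref{eq:model}.

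\para{Norms.}
For $g\in V$, we have $\|g\|_0^2=|S_1g|^2=(1\pm\eta)|g|^2$ by~\eqref{eq:iso}, and $\|g\|_1\le2\eta|g|$ by Lemma~\ref{lem:load}. This proves the first relation in~\eqref{eq:model}.

Let $h$ be $\nu$-orthogonal to $V|_J$. Put $\tilde h=(\sqrt{\deg(e)\kappa_e}\,h(e))_{e\in E'}$, so that $|\tilde h|=\|h\|_0$. For $g\in V$, we have $\tilde h^TS_1g=\langle g,h\rangle_0=-\langle g,h\rangle_1$. Therefore
\begin{equation}\label{eq:orth}
|\Pi S_1^T\tilde h|\le2\eta\|h\|_\nu .
\end{equation}

\para{Energy of the roots.}
The anchored faces of a root are exactly its tight faces. Hence
\[
\sum_\pi c_\pi\mathcal Q_\pi(g,h)=|S_2Bg+\tilde B\tilde h|^2 .
\]
By~\eqref{eq:iso}, $|S_2Bg|^2=(1\pm\eta)|Bg|^2$. We have $\bar A=\Pi\bar A\Pi$ and $\|\bar A\|\le d$, so Lemma~\ref{lem:link} and~\eqref{eq:orth} give $|\tilde B\tilde h|^2=\|h\|_0^2\pm O(\alpha)\|h\|_\nu^2$. For the cross term, Lemma~\ref{lem:cross} gives
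\[
|\tilde h^T\tilde B^TS_2Bg|\le|\tilde h^TS_1\Pi B^TBg|+|\tilde h^TS_1(I-\Pi)B^TBg|+\eta|Bg|\,|\tilde h| .
\]
The first term is $O(\eta)|Bg|\|h\|_\nu$, by~\eqref{eq:orth} and $\|B\|^2\le d+1$. So is the second, by~\eqref{eq:almostinv} and~\eqref{eq:iso}, because $(I-\Pi)B^TBg\in V'$. Put $\mathcal N=|Bg|^2+\|h\|_\nu^2$. Passing to the masses $c'_\pi$, we conclude that
\begin{equation}\label{eq:roots}
\sum_\pi c'_\pi\mathcal Q_\pi(g,h)+\|h\|_1^2=(1\pm O(\alpha))\,\mathcal N .
\end{equation}

\para{Total energy.}
Consider the vector that lists the value of $\delta(g|_J+h)$ on every copy in every selected patch. With the weights $c'_\pi\eta^{-2k}$, its squared norm is $\|\delta(g|_J+h)\|_J^2$. It is the sum of three vectors.
\begin{enumerate}
\item The first has, on each root, the expression that is squared in $\mathcal Q_\pi$. On each cap $u$ it has $[t_u:e_u]h(e_u)$. Its squared norm is the left side of~\eqref{eq:roots}.
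\item The second has, on each cap, $\delta g(t_u)$ plus the terms of $\delta h$ from anchored faces. Its squared norm is at most $(d+1)\sum c'_\pi\mathcal R_\pi(g,h)\lesssim\eta^2\mathcal N$.
\item The third has, on each copy, the terms of $\delta h$ from its private faces. Each such face attaches a cap that is $\eta^{-2}$ times heavier than the copy. So its squared norm is at most $(d+1)\eta^2\|h\|_1^2$.
\end{enumerate}
The triangle inequality gives $\|\delta(g|_J+h)\|_J^2=(1\pm O(\alpha))\mathcal N$. Thus $(J,\nu)$ is a model. Since $\alpha=o(\epsilon)$, the theorem follows. \qed

\section{Lower bounds for multilevel sparsification}\label{sec:lower}

\para{The sum of inverse degrees.}
A multilevel sparsifier has at least as many faces as $K$ has independent cocycles. This can force size $\Omega(\Phi)$, whatever the degree.

\begin{proposition}
Take sets of $D+d$ vertices, any two of which share at most $d-1$ vertices. Let $K$ be the union of the complete $d$-complexes on these sets, with unit weights. Then every face has degree $D$, and for $\epsilon<1$ every $\epsilon$-multilevel sparsifier of $K$ has at least $\Phi/2$ faces.
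\end{proposition}

\begin{proof}
The sets share no face, so the cocycle space is the direct sum of their cocycle spaces. Each of these has dimension $\binom{D+d-1}{d-1}=\frac d{D+d}\binom{D+d}d$. The total is $\frac d{D+d}n_{d-1}\ge n_{d-1}/(2D)=\Phi/2$.
\end{proof}

For fixed $D$, a maximal family of such sets has $n_{d-1}=\Omega_D(n^d)$. So no bound close to $n_{d-2}$ holds for all complexes, even regular ones.

\para{A third dimension.}
For dense complexes one might hope to continue and remove most of the ridges too. Cohomology already prevents this.

\begin{proposition}\label{prop:third}
For $n=(d+1)k$ and $k>d$, there is a $d$-complex $K$ on $n$ vertices in which every face lies in at least $k-d$ cells, with the following property. Every subcomplex $J$ for which $H^{d-1}(K;\R)\to H^{d-1}(J;\R)$ is injective has at least $k^{d-1}$ ridges and at least $k^{d-1}$ faces.
\end{proposition}

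\begin{proof}
Split the vertices into parts $P_1,\dots,P_{d-1},Q,Q'$ of size $k$. The simplices of $K$ are the sets of at most $d+1$ vertices that have at most one vertex in each $P_i$ and do not meet both $Q$ and $Q'$. Every face meets $Q$ or $Q'$ and can be extended inside that part, which gives the degree bound.

Let $\sigma$ be one of the $k^{d-1}$ ridges with a vertex in each $P_i$. Let $f_\sigma$ equal $1$ on the oriented faces $(\sigma,v)$ with $v\in Q$, and $0$ elsewhere. The only cells that contain these faces are $(\sigma,v,v')$ with $v,v'\in Q$, so $f_\sigma$ is a cocycle. Choose a second vertex in each $P_i$, and one vertex in each of $Q$ and $Q'$. Together with $\sigma$ these span the boundary of a $d$-dimensional cross-polytope, and $f_\sigma$ takes the value $\pm1$ on this cycle. So $f_\sigma$ is not a coboundary, and its restriction to $J$ must be nonzero. Hence $J$ contains $\sigma$ and some face $(\sigma,v)$.
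\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Dense and geometric complexes}

By~\eqref{eq:frob}, the kernel of $\Lcal_K$ has dimension at most $d\Phi$. A sparsifier at the fixed dimension $d$ must preserve the rank of $\Lcal_K$. It therefore has all $n_{d-1}$ faces and at least $n_{d-1}-d\Phi$ cells. Theorem~\ref{thm:main} goes below this barrier.

\begin{corollary}\label{cor:geom}
Let $K$ have unit weights and let $\epsilon=n^{-o(1)}$.
\begin{enumerate}
\item If all degrees lie between $D\geq1$ and $Dn^{o(1)}$, then $K$ has an $\epsilon$-multilevel sparsifier with $n^{o(1)}n_{d-1}/D$ faces and cells.
\item In each of the following cases, $K$ has one with $n^{o(1)}n_{d-2}$ faces and cells:
\begin{enumerate}
\item every face has degree at least $n^{1-o(1)}$;
\item $K$ is the $d$-skeleton of the clique complex of a graph whose vertex neighborhoods have independence number $n^{o(1)}$;
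\item $K$ is the $d$-skeleton of a Vietoris--Rips complex, at any scale, of any $n$ points in a metric space of doubling dimension $o(\log n)$.
\end{enumerate}
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is immediate, since $\Phi\le n_{d-1}/D$ and $\gamma=n^{o(1)}$. For part 2, put $a=\max_\sigma\sum_{e\supset\sigma}p(e)$. Then $\Phi\le a\,n_{d-2}$. A face $e'\ne e$ in a common cell with $e$ determines that cell and contains one of the $d$ ridges of $e$. So $\gamma\le1+da$, and it suffices to show that $a=n^{o(1)}$.

This is clear in case (a). In case (b), the link of a ridge is an induced subgraph of a vertex neighborhood. By the Caro--Wei bound, its independence number is at least $\sum_{e\supset\sigma}1/(1+\deg(e))\ge\frac12\sum_{e\supset\sigma}p(e)$. In case (c), let the scale be $s$ and the doubling dimension be $k$. A neighborhood is covered by $2^k$ balls of radius $s/2$, each of which is a clique. So (b) applies.
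\end{proof}

For $d=2$, part 2 gives a spanning subcomplex with $n^{1+o(1)}$ simplices in total. Its graph is a spectral sparsifier of the original graph, its first real cohomology is unchanged, and its Hodge spectrum is preserved in the sense of Proposition~\ref{prop:conseq}. In every dimension, Proposition~\ref{prop:third} shows that case (a) is optimal up to the factor $n^{o(1)}$.

\subsection{Label propagation}

Harmonic label propagation~\cite{ZGL} has a direct analogue for the up Laplacian. Given labels $y$ on a set $\Lambda$ of oriented faces, it returns a cochain $f_K^y$ that attains
\[
\mathcal E_K(y)=\min\big\{\|\delta f\|_K^2:\ f|_\Lambda=y\big\}.
\]
We choose the minimizer of least norm, which is linear in $y$.

\begin{corollary}\label{cor:label}
There is an $\epsilon$-multilevel sparsifier $J\supseteq\Lambda$, of the size given in Theorem~\ref{thm:main} with $\dim Z\le2|\Lambda|$, such that for all labels $y$,
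\[
\mathcal E_J(y)=(1\pm\epsilon)\,\mathcal E_K(y),\qquad\big\|\delta\big(f_K^y|_J-f_J^y\big)\big\|_J^2\le2\epsilon\,\mathcal E_K(y).
\]
\end{corollary}

\begin{proof}
Let $Z$ be spanned by the indicators of the faces in $\Lambda$ and by all the $f_K^y$. The bijection $U$ preserves values on $\Lambda$, so~\eqref{eq:def} gives the first claim. The cochain $f_K^y|_J$ has the labels $y$ and has energy at most $(1+\epsilon)\mathcal E_K(y)$. By the optimality of $f_J^y$, the left side of the second claim equals this energy minus $\mathcal E_J(y)$.
\end{proof}

The first claim says that the Schur complement of the up Laplacian onto $\Lambda$ is preserved. For graphs, a guarantee of this kind is given by the subspace sparsifiers of Li and Schild~\cite{LS}.

\section{Discussion}\label{sec:discussion}

We have shown that two consecutive dimensions of a simplicial complex can be sparsified together, within the class of subcomplexes, and that one subcomplex can preserve both the spectrum and the real cohomology below the top dimension. Three questions remain.

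\para{Irregular complexes.}
Theorem~\ref{thm:main} holds for all weights, but it gives no saving when $\gamma$ is a large power of the degrees. The parameter enters through~\eqref{eq:count}, where a few important faces of high degree may lower the levels of many neighbors of smaller degree. We do not know whether the dependence on $\gamma$ can be removed.

\para{Overhead and running time.}
For fixed $\epsilon$ and regular complexes, can the factor $n^{o(1)}$ be made constant, as it is for graphs~\cite{BSS}? Our algorithm runs in polynomial time (Appendix~\ref{app}), but we have not optimized its parameters and make no claim about its practical performance.

\para{Filtrations and other coefficients.}
Corollary~\ref{cor:geom} treats one scale and real coefficients. It would be useful to have nested sparsifiers for a whole filtration, and to preserve integral homology as well.

\appendix
\section{Complexity}\label{app}

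We count exact arithmetic operations and symmetric eigendecompositions. For fixed $d$, Algorithm~\ref{alg} uses $n^{O(1)}$ of them.

\para{Levels and kernels.}
The subspace $V$ and the scores $\tau$ come from matrices of dimension $n^{O(1)}$, and the levels take $L+2$ passes over the complex. A kernel is evaluated by enumerating the $M^{O(1)}=n^{O(1)}$ choices in the proof of Lemma~\ref{lem:kernels}.

\para{Sampling patches.}
There may be too many patches to list, but no list is needed. The \emph{state} of a copy consists of its cell, its type, its attaching face and its depth. There are $n^{O(1)}$ states, and their total masses are computed one depth at a time. The matrix $\Sigma_\pi$ of $\mathcal Q_\pi\oplus\mathcal R_\pi\oplus\mathcal R'_\pi$ is a sum over the copies in $\pi$ of matrices $\Sigma_s$ that depend only on the state $s$. This gives $\Sigma$ and the scores $\operatorname{tr}(\Sigma^+\Sigma_s)$.

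To draw a patch, choose a state with probability proportional to its mass times its score. Choose its ancestors in turn, each with probability proportional to the mass that it sends to its child. Then grow the remaining branches by the rule of Section~\ref{sec:patches}. A patch with a marked copy in state $s$ is produced with probability proportional to $c_\pi\operatorname{tr}(\Sigma^+\Sigma_s)$. Forgetting the mark gives the distribution required by Lemma~\ref{lem:sample}.

\end{document}
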